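# The Price of Parallel Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-makers who learn optimally from their untreated outcomes generally violate the parallel trends condition of difference-in-differences. This paper asks how much payoff they would have to give up to satisfy it. We minimize the loss over all adoption rules in a $T$-period learning model with binary or normal outcomes. The part of the condition that identifies treatment effects costs at most a constant. The testable part, parallel pre-trends, costs order $\sqrt T$. The two together cost order $T$. We find both leading constants and show that under conjugate beliefs the entire value of learning is lost. Finally, we consider approximate parallel trends and other outcome distributions.

## 1 Introduction

Difference-in-differences (DiD) compares groups that adopt a treatment at different dates, assuming that their untreated outcomes would have moved in parallel. The adoption date is often chosen by someone who has been watching those outcomes. Marx, Tamer and Tang (2024a), henceforth MTT, show that a decision-maker who learns about the untreated outcome and acts optimally on it violates parallel trends, outside of special cases.

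This leaves the applied researcher a defense. Actual decision-makers are only approximately optimal, and parallel trends restricts only some population means. Perhaps some nearly optimal behavior satisfies it. Over a long horizon this seems especially plausible, since a patient learner comes to know her fixed effect, and selection on fixed effects is allowed.

In this paper we evaluate that defense by computing the smallest payoff loss of *any* behavior consistent with parallel trends. The answer depends sharply on which part of the condition is imposed. For example, let the untreated outcome be binary with a uniformly distributed success probability, and let treatment pay $1/2$ per period. Relative to knowing the success probability, the smallest loss over $T$ periods is as follows.

| Restriction on behavior | Smallest loss |
|---|---|
| None | $O(\log^2T)$ |
| Parallel trends from adoption onward | at most $1/8$ more than with no restriction |
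| Parallel trends before adoption | $(\pi/16+o(1))\sqrt T$ |
| Both | exactly $T/8$, the loss from never learning |

We prove these rates, and find the leading constants for the last two rows, with general smooth beliefs, private information, heterogeneous costs, and binary or normal outcomes. Any two of parallel pre-trends, unbiased DiD, and a vanishing average loss can therefore be had, but not all three.

Two further results delimit this conclusion. Tolerating small violations of size $\eta$ reduces the loss to order $\min\{T,1/\eta\}$. And among additive errors with an exponential moment, the normal is the only distribution with a linear price. For every other one, exact parallel trends costs $O(\log^2T)$.

The closest work is MTT. Their Example 4 and their optimal stopping model determine whether the optimal rule satisfies parallel trends in two periods, and Marx, Tamer and Tang (2024b) quantify violations in a Gaussian learning model. Ghanem, Sant'Anna and Wüthrich (2022) characterize when *every* selection rule based on given information satisfies parallel trends. We instead find the best rule that does. Ghanem, Sant'Anna and Wüthrich (2026) and Bonhomme (2025) show that pre-trends can be uninformative about parallel trends. Our results attach a payoff to each of the two restrictions. To our knowledge, this constrained problem has not been studied.

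More broadly, judging an empirical restriction by the utility cost of the behavior behind it follows Cochrane (1989) and Chetty (2012). In the bandit literature, Shin, Ramdas and Rinaldo (2020) sign the conditional bias of sample means under monotone rules. Simchi-Levi and Wang (2023) and Chen and Lu (2026) trade regret against estimation error and allocation variability, respectively. The $\log^2T$ benchmark is classical (Lai, 1987), as is the $\sqrt T$ scale for a single testing phase (Cheng, Su and Berry, 2003). Our $\sqrt T$ lower bound allows any number of adoption dates, and the best constant can be strictly smaller than that of a single phase.

Section 2 gives the model and Section 3 a two-period example. Section 4 prices the three versions of parallel trends. Section 5 treats approximate parallel trends and non-normal errors, and Section 6 concludes. Proofs are in the Appendix.

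## 2 Model

A population of units is observed in periods $t=0,\dots,T-1$, where $T\ge2$. As in MTT, potential outcomes $Y_t(d)$ depend only on the unit's current treatment. Treatment is irreversible. We write $G\in\{0,\dots,T\}$ for the first treated period, with $G=T$ meaning never treated.

**Assumption 0 (Learning about the Untreated Outcome).** A decision-maker has initial information $U$ and does not observe her permanent component $\alpha\in\mathcal A$. Untreated outcomes are
$$Y_t(0)=\alpha+\delta_t+\varepsilon_t,$$
where the $\delta_t$ are constants known to her. Given $(\alpha,U)$, the errors are i.i.d. with mean zero and variance $v(\alpha)$, and one of the following holds.

* **Binary outcomes:** $\mathcal A=(0,1)$, $\delta_t=0$ and $Y_t(0)\in\{0,1\}$, so $v(a)=a(1-a)$.
* **Normal outcomes:** $\mathcal A=\mathbb R$ and $\varepsilon_t\sim N(0,\sigma^2)$, so $v(a)=\sigma^2$.

Given everything known at adoption, the treated outcome in period $t$, net of cost, has mean $c+\delta_t$, where $c=c(U)\in\mathcal A$.

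Thus $\theta=\alpha-c$ is the gain per period from remaining untreated, and each untreated period reveals
$$X_t=Y_t(0)-\delta_t-c=\theta+\varepsilon_t.$$
The information $\mathcal I_t$ consists of $U$, $X_0,\dots,X_{t-1}$, and any independent lotteries the decision-maker wishes to use. A *rule* is any $G$ such that $\{G\le t\}$ is determined by $\mathcal I_t$ for each $t$. Rules need not be optimal or monotone. They may vary with $U$, so the violations of one type of decision-maker may offset those of another.

Write $\theta^\pm=\max\{\pm\theta,0\}$. Relative to knowing $\alpha$, remaining untreated on an event $A$ loses $\ell(A)=E[\theta^+-\theta\mathbf 1_A]$ in one period. The total loss of a rule is
$$L(G)=\sum_{t=0}^{T-1}\ell(\{G>t\})=E[\theta^-G+\theta^+(T-G)].$$

Beliefs are correct, and we require them to be smooth.

**Assumption 1 (Smooth Beliefs).** Given $U$, $\alpha$ has a density $f(\cdot\mid U)$ that is locally absolutely continuous on $\mathcal A$. Define
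$$\rho=-\frac{\partial_a[v(a)f(a\mid U)]}{f(a\mid U)}\bigg|_{a=\alpha},\qquad \varphi=E[v(c)f(c\mid U)].$$
The quantities $E\theta^2$, $E|\rho|$ and $E\sup_af(a\mid U)$ are finite, and $\varphi>0$.

The last condition says that some units are close to indifferent. It implies $p\equiv P(\theta>0)\in(0,1)$.

Let $\Delta Y_t(0)=Y_t(0)-Y_{t-1}(0)$. The following conditions apply for $1\le t\le T-1$, wherever the conditioning events have positive probability.

**Parallel Trends (PT).** $E[\Delta Y_t(0)\mid G=g]$ *does not depend on* $g$.

**Parallel Pre-Trends (Pre).** $E[\Delta Y_t(0)\mid G=g]=E[\Delta Y_t(0)\mid G>t]$ *for all* $g>t$.

**Parallel Post-Trends (Post).** *The same equality holds for all* $g\le t$.

(PT) is the condition of MTT, extended to $T$ periods, and (Pre) is its testable part. (Post) suffices for identification, since for $1\le g\le t$ with $P(G>t)>0$ it gives
$$E[Y_t(1)-Y_t(0)\mid G=g]=E[Y_t-Y_{g-1}\mid G=g]-\sum_{s=g}^tE[\Delta Y_s\mid G>s].$$
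Marcus and Sant'Anna (2021) compare such variants.

Let $L_T^*$ be the infimum of $L(G)$ over all rules. Let $L_T^{\rm PT}$, $L_T^{\rm Pre}$ and $L_T^{\rm Post}$ be the infima over rules satisfying each condition. The *price* of a condition is the excess of its infimum over $L_T^*$. The distribution of $(\alpha,U)$ is held fixed as $T$ grows.

## 3 Setup and a Simple Example

We begin with two observations. The first restates parallel trends as strict exogeneity.

**Observation 1.** *The following are equivalent: (PT); (Pre) and (Post) together; and $E[\varepsilon_t\mid G]=0$ for all $t$.*

The second links selection on the errors to selection on the permanent component.

**Observation 2.** *If $q$ is bounded and determined by $\mathcal I_n$, then*
$$E\Big[q\sum_{s<n}\varepsilon_s\Big]=E[q\rho].\tag{1}$$
*In addition, $E[\rho\mid U]=0$ and $E[\rho\mathbf 1\{\theta>0\}]=\varphi$.*

Identity (1) is the integration by parts behind the van Trees inequality (Gill and Levit, 1995). It explains why waiting does not restore parallel trends. A learner who waits long enough has $q\approx\mathbf 1\{\theta>0\}$, so her selection on past errors, summed over periods, approaches $\varphi>0$. Waiting spreads this selection over more periods without reducing the total to zero.

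**Example 1 (Conjugate Beliefs).** Let $m=E[\alpha\mid U]$. Call beliefs *conjugate* if, for a constant $\nu>0$, the law of $\alpha$ given $U$ is $\mathrm{Beta}(\nu m,\nu(1-m))$ with binary outcomes, or $N(m,\sigma^2/\nu)$ with normal outcomes. In both cases $\rho=\nu(\alpha-m)$.

Let $T=2$, with nobody treated in period 0, and let $D=\mathbf 1\{G=1\}$. Compare any rule with one that has the same treatment probability given $U$ but ignores $Y_0$. The gain from using $Y_0$ is $E[(\alpha-m)(1-D)]$. The bias of DiD is $E[\varepsilon_0(1-D)]/\mathrm{Var}(D)$. By (1),
$$\text{gain from learning}=\frac{\mathrm{Var}(D)}{\nu}\times\text{bias of DiD}.$$

For instance, take binary outcomes, a uniform prior ($\nu=2$) and $c=1/2$. The optimal choice is $D=1-Y_0$, with gain $1/12$ and bias $2/3$. Any rule that removes the bias also removes the gain.

## 4 The Price of Parallel Trends under Learning

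### 4.1 Full Parallel Trends

Define
$$\kappa=E\theta^+-\min_{\lambda\in\mathbb R}E(\theta-\lambda\rho)^+,\qquad \kappa_0=E\theta^+-E\big[(E[\theta\mid U])^+\big].$$
The minimum is attained at some $\lambda^*>0$. The number $\kappa_0$ is the loss per period of the best rule that never looks at outcomes.

**Proposition 1.** *Let Assumptions 0 and 1 hold.*

1. *Every rule satisfying (PT) loses at least $\kappa$ in every period, and $0<\kappa\le\kappa_0$.*
2. *$L_T^{\rm PT}/T\to\kappa$.*
3. *If beliefs are conjugate, then $L_T^{\rm PT}=\kappa_0T$ for every $T$. Conversely, if $c=E[\alpha\mid U]$ and $\kappa=\kappa_0$, then beliefs are conjugate.*

Part 1 holds period by period, so it also applies to short panels and to discounted payoffs. Part 3 is related to the characterization of conjugate priors by linear posterior means in Diaconis and Ylvisaker (1979). With other beliefs some of the value of learning can survive, but only through systematic mistakes.

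**Example 2 (Non-Conjugate Beliefs).** Take normal outcomes, no private information, $c=0$ and $f(a)=e^{-|a|}/2$. Then $\rho=\sigma^2\operatorname{sgn}\theta$, and
$$E(\theta-\lambda\rho)^+=\tfrac12E\big||\theta|-\lambda\sigma^2\big|$$
is minimized at $\lambda\sigma^2=\log2$. Hence $\kappa=(1-\log2)/2$, while $\kappa_0=1/2$. In the limit, the best rule satisfying (PT) assigns the wrong action to every unit with $|\theta|<\log2$, which is half of the population.

### 4.2 Parallel Post-Trends

The part of the condition needed for identification is nearly free.

**Proposition 2.** *Let Assumptions 0 and 1 hold. For any rule $G$, the rule $\min\{G+1,T\}$ satisfies (Post). Consequently*
$$L_T^*\le L_T^{\rm Post}\le L_T^*+E\theta^-=O(\log^2T).$$

The delay places an unused observation between the decision and the treatment. This is the familiar remedy for regression to the mean of taking a second baseline measurement (Davis, 1976). We record it as a benchmark.

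### 4.3 Parallel Pre-Trends

One way to satisfy (Pre) is to allow a single adoption date and decide using the average of all earlier outcomes. Another is to let units with very poor outcomes adopt sooner. Under (Pre), however, early decisions leave a selection in early errors that later decisions must preserve. The final decision then has to overweight early outcomes, which makes it noisier.

To state the resulting trade-off, call $S$ a *schedule* if it is a $[0,\infty]$-valued random variable, jointly distributed with $(\alpha,U)$, with $S=\infty$ whenever $\theta>0$. It represents the adoption date in units of $\sqrt T$. With the convention $0\cdot\infty=0$, define
$$J(S)=E[\theta^-S]+\frac{p^2}{2\varphi}\int_0^\infty\frac{E[\rho\mid S>u]^2}{u^2}\,du,\qquad\gamma=\inf_SJ(S).$$
The first term is the cost of waiting, and the second is the cost of noise in the final decision.

**Proposition 3.** *Under Assumptions 0 and 1,*
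$$\frac{L_T^{\rm Pre}}{\sqrt T}\to\gamma,\qquad\text{and}\qquad0<\gamma\le\sqrt{2\varphi E\theta^-}.$$

The upper bound on $\gamma$ corresponds to a single adoption date. Staggered adoption can do strictly better.

**Example 3 (Uniform Beliefs).** Take binary outcomes, no private information, a uniform prior and $c=1/2$. Then $\kappa=\kappa_0=1/8$ and $\gamma=\pi/16$, whereas a single adoption date gives $1/4$. An optimal schedule is $S=\sqrt{2\alpha/(1-2\alpha)}$ for $\alpha<1/2$.

Under (Pre), the bias of DiD also has a simple form. The gap $E[\varepsilon_s\mid G>g]-E[\varepsilon_s\mid G=g]$ is the same for all $s<g$ and is zero at $s=g$. By (1), the bias for cohort $g\ge1$ in its first treated period is therefore
$$\frac{E[\rho\mid G>g]-E[\rho\mid G=g]}{g}.$$
With conjugate beliefs, this is positive whenever the units that wait have a higher average $\alpha-m$ than those that adopt.

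## 5 Approximate Parallel Trends and Other Outcomes

### 5.1 Bounded Violations

Sensitivity analyses allow small violations of parallel trends (Manski and Pepper, 2018; Rambachan and Roth, 2023). In that spirit, let $L_T(\eta)$ be the infimum of $L(G)$ over rules such that
$$\big|E[Y_t(0)-Y_s(0)\mid G=g]-E[Y_t(0)-Y_s(0)]\big|\le\eta$$
for all periods $s,t$ and all cohorts $g$ of positive probability.

**Proposition 4.** *Under Assumptions 0 and 1, there is a constant $K$ such that for all $T\ge2$ and $\eta>0$,*
$$\frac\kappa2\min\Big\{T,\frac{\kappa}{\lambda^*\eta}\Big\}\le L_T(\eta)\le K\Big(\min\Big\{T,\frac1\eta\Big\}+\log^2T\Big).$$

The bounds agree up to a constant factor when $\eta\le1/\log^2T$. In Example 3, the lower bound says that any behavior with total loss $L<T/16$ violates parallel trends by at least $1/(64L)$.

### 5.2 Non-Normal Errors

With binary or normal outcomes, everything the history reveals about $\alpha$ is contained in its average, and averages are what parallel trends restricts. Other error distributions give the decision-maker a second source of information.

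**Proposition 5.** *In the normal-outcome case of Assumptions 0 and 1, replace the errors by i.i.d. non-normal errors, independent of $(\alpha,U)$, with mean zero and variance $\sigma^2>0$.*

1. *If $Ee^{x|\varepsilon_0|}<\infty$ for some $x>0$, then $L_T^{\rm PT}=O(\log^2T)$.*
2. *If the errors have an absolutely continuous density with finite Fisher information $I$, then every rule satisfying (PT) has*
$$\ell(\{G>t\})\ge\kappa-\frac{\lambda^*\sigma}{2}\sqrt{t(\sigma^2I-1)}.$$

The rule behind part 1 uses the shape of the error distribution to build an estimate of $\theta$ that is nearly uncorrelated with each error. Part 2 shows that this takes many periods when errors are close to normal, in the sense that $\sigma^2I$ is close to its lower bound of one.

## 6 Conclusion

We measured the conflict between learning and parallel trends in units of the decision-maker's payoff. With binary or normal outcomes, full parallel trends requires a loss per period that never vanishes, so it cannot be defended as the result of arbitrarily small optimization errors. Either half of the condition is compatible with a vanishing average loss. In particular, a one-period lag between decision and implementation validates DiD, and the pre-trends of such a population must fail to be parallel if its average loss is below $\kappa$.

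Our results assume serially independent errors, a time-invariant net payoff $c$, and no learning about the treated outcome. We have not determined the prices without these restrictions, or the sharp constant in Proposition 4.

## Appendix: Proofs

Throughout, $K$ denotes constants that do not depend on $T$ or $\eta$. Write $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{T-1})$, and similarly $X$. Let $\iota_n$ be the vector whose first $n$ entries are $1/n$ and whose other entries are zero. Then $\bar X_n=\iota_n\cdot X$ is the running mean, and $\iota_n\cdot\iota_{n'}=1/\max\{n,n'\}$.

We use three elementary facts.

* The density $f_\theta(x)=Ef(c+x\mid U)$ of $\theta$ is bounded. It is positive at zero and, by dominated convergence, continuous there.
* Under Assumption 0, given $(\alpha,U)$, the variable $w\cdot\varepsilon$ has mean zero and variance $v(\alpha)|w|^2$. Its absolute value exceeds $x$ with probability at most $2e^{-x^2/(K|w|^2)}$, by Hoeffding's inequality in the binary case. Its fourth moment is thus at most $K|w|^4$.
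* Under Assumption 0, if $q$ is a bounded function of $(\alpha,U)$, then $E[q\mid U,\bar X_n]\to q$ almost surely. This follows from sufficiency of $\bar X_n$, martingale convergence, and $\bar X_n\to\theta$.

**Proof of Observation 1.** (PT) says that $E[\Delta\varepsilon_t\mid G]$ is constant, and hence zero. Since $G$ is determined by $\mathcal I_{T-1}$, we have $E[\varepsilon_{T-1}\mid G]=0$. So (PT) is equivalent to $E[\varepsilon_t\mid G]=0$ for all $t$.

At dates with $P(G>t)>0$, (PT) is clearly equivalent to (Pre) and (Post) together. At other dates it holds automatically: $E[\Delta\varepsilon_t\mathbf 1\{G=g\}]$ is zero for $g<t$, and therefore also for the only remaining cohort, $g=t$. ∎

**Proof of Observation 2.** Condition on $U$ and the lotteries. The derivative of $vf$ vanishes almost everywhere on $\{f=0\}$, so it is integrable because $E|\rho|<\infty$. Hence $vf$ has limits at both ends of $\mathcal A$. These are zero, since $f$ is bounded in the binary case and integrable in the normal case. Integrating $-(vf)'$ over $\mathcal A$ and over $\{a>c\}$ gives the last two claims.

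Let $M(a)=E[q\mid\alpha=a]$. In both models the derivative of the log-likelihood of one outcome is $\varepsilon_s/v(a)$. Therefore $v(a)M'(a)=E[q\sum_{s<n}\varepsilon_s\mid\alpha=a]$. Integration by parts gives $\int M'vf=-\int M(vf)'$, which is (1). ∎

**Proof of Proposition 1.** The function $H(\lambda)=E(\theta-\lambda\rho)^+$ is convex. It diverges as $|\lambda|\to\infty$, because $\rho$ has mean zero and is not identically zero. Also $H'(0)=-\varphi<0$. So a minimizer $\lambda^*>0$ exists, and $\kappa>0$.

*Part 1.* For any event $A$ we have $E[\theta\mathbf 1_A]\le H(\lambda^*)+\lambda^*E[\rho\mathbf 1_A]$. That is,
$$\ell(A)\ge\kappa-\lambda^*E[\rho\mathbf 1_A].\tag{2}$$
Under (PT), Observations 1 and 2 give $E[\rho\mathbf 1\{G>t\}]=0$, so $\ell(\{G>t\})\ge\kappa$. The rule $G=T\,\mathbf 1\{E[\theta\mid U]>0\}$ satisfies (PT) and loses $\kappa_0$ per period. Hence $\kappa\le\kappa_0$.

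*Part 2.* The right and left derivatives of $H$ at $\lambda^*$ are $-E[\rho q_+]$ and $-E[\rho q_-]$, where
$$q_\pm=\mathbf 1\{\theta>\lambda^*\rho\}+\mathbf 1\{\theta=\lambda^*\rho,\ \pm\rho<0\}.$$
They bracket zero, so some convex combination $q^*$ of $q_+$ and $q_-$ has $E[\rho q^*]=0$. It follows that $E[\theta q^*]=H(\lambda^*)$.

Let $n=\lceil\sqrt T\rceil$ and $q_n=E[q^*\mid U,\bar X_n]$. Then $E[\rho q_n]\to0$, while
$$E[\rho\mathbf 1\{\bar X_n>0\}]\to\varphi,\qquad E[\rho\mathbf 1\{\bar X_n\le0\}]\to-\varphi.$$
Mixing $q_n$ with one of these two indicators, with weight tending to zero, gives $\tilde q_n\to q^*$ with $E[\rho\tilde q_n]=0$ for large $T$.

Set $G=T$ with probability $\tilde q_n$, and $G=n$ otherwise. For $s<n$, symmetry and (1) give $E[\varepsilon_s\tilde q_n]=E[\rho\tilde q_n]/n=0$. For $s\ge n$ this expectation is also zero. So (PT) holds, and $L(G)=nE\theta^-+(T-n)(\kappa+o(1))$.

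*Part 3.* With conjugate beliefs, $\theta-\rho/\nu=E[\theta\mid U]$. Hence $\kappa\ge\kappa_0$, and the first claim follows from part 1 and its proof.

Conversely, if $c=m\equiv E[\alpha\mid U]$ and $\kappa=\kappa_0$, then $H(\lambda^*)=0$. Since $\theta-\lambda^*\rho$ has mean zero, it vanishes almost surely. With $\nu=1/\lambda^*$, this says $(vf)'=-\nu(a-m)f$ almost everywhere. This linear differential equation determines $f(\cdot\mid U)$ up to a constant factor, and the conjugate density solves it. ∎

**Proof of Proposition 2.** Let $G'=\min\{G+1,T\}$. For $g\le t\le T-1$, the events $\{G'=g\}$ and $\{G'>t\}$ are determined by $\mathcal I_{t-1}$. Both $\varepsilon_{t-1}$ and $\varepsilon_t$ have mean zero on such events, which gives (Post). The formula for $L$ gives $L(G')\le L(G)+E\theta^-$. The bound $L_T^*=O(\log^2T)$ follows from Proposition 4 with $\eta=1$, whose proof does not use the present result. ∎

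The proof of Proposition 3 uses two lemmas. The first shows how much selection on errors (Pre) forces, and the second gives its cost.

**Lemma 1.** *For $t$ with $P(G>t)>0$, let $a_t=E[\varepsilon\mid G>t]$ and $r_t=E[\rho\mid G>t]$. Then (Pre) holds if and only if $a_t-a_{t-1}$ is a multiple of $\iota_t$ for all such $t\ge1$. In that case*
$$a_t=\sum_{n=1}^t(r_n-r_{n-1})\iota_n,\qquad|a_t|^2=\sum_{n=1}^t\frac{r_n^2-r_{n-1}^2}{n}\ge\int_0^t\frac{r_{\lfloor x\rfloor}^2}{x^2}\,dx.\tag{3}$$

*Proof.* The entries of $a_t$ with index $s\ge t$ vanish, and by (1) its entries sum to $r_t$. In particular $a_0=0$ and $r_0=0$.

So $a_t-a_{t-1}$ is a multiple of $\iota_t$ exactly when
$$E[\Delta\varepsilon_s\mid G>t]=E[\Delta\varepsilon_s\mid G>t-1]\quad\text{for }1\le s<t.$$
For fixed $s$, these equalities hold for all $t>s$ exactly when all cohorts $g>s$ have the same mean of $\Delta\varepsilon_s$. This is (Pre).

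Summing entries shows that the multiple is $r_t-r_{t-1}$. Since $a_{t-1}\cdot\iota_t=r_{t-1}/t$, we get $|a_t|^2-|a_{t-1}|^2=(r_t^2-r_{t-1}^2)/t$. Summation by parts gives
$$|a_t|^2=\frac{r_t^2}{t}+\sum_{n=1}^{t-1}\frac{r_n^2}{n(n+1)},$$
and the last sum is the integral in (3). ∎

**Lemma 2.** *Let $H_w=\{\theta+w\cdot\varepsilon>0\}$. As $|w|\to0$, uniformly in $T$,*
$$E[\varepsilon\mathbf 1_{H_w}]=\varphi w+o(|w|),\qquad\ell(H_w)=(\varphi/2+o(1))|w|^2.$$
*As $x\downarrow0$, uniformly over $T$ and over events $A$ with $|E[\varepsilon\mathbf 1_A]|\ge x$,*
$$\ell(A)\ge(1-o(1))\frac{x^2}{2\varphi}.$$

*Proof.* Let $\Psi(w)=E(\theta+w\cdot\varepsilon)^+-E\theta^+$. We first show that
$$\Psi(w)=(\varphi/2+o(1))|w|^2.\tag{4}$$
Put $\lambda=|w|$ and $Z=w\cdot\varepsilon/\lambda$. Subtracting $E[\lambda Z\mathbf 1\{\theta>0\}]=0$ and substituting $\theta=\lambda y$ gives
$$\frac{\Psi(w)}{\lambda^2}=E\int\psi(c+\lambda y,y)\,f(c+\lambda y\mid U)\,dy,$$
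where $\psi(a,y)=E[(-\operatorname{sgn}(y)Z-|y|)^+\mid\alpha=a]$ and $f=0$ outside $\mathcal A$. The fourth-moment bound gives $\psi(a,y)\le K\min\{1,|y|^{-3}\}$.

In the normal case $\psi$ does not depend on $a$. In the binary case, generate the outcomes under $a$ and $a'$ from the same uniform variables. The two versions of $Z$ then differ by at most $|a-a'|^{1/2}$ in $L^2$, so $|\psi(a,y)-\psi(a',y)|\le|a-a'|^{1/2}$. Finally,
$$\int\psi(c,y)\,dy=\tfrac12E[Z^2\mid\alpha=c]=v(c)/2.$$
These bounds do not depend on $w$ or $T$. Dominated convergence, using $E\sup_af(a\mid U)<\infty$, gives (4).

For all $w$ and $A$,
$$\Psi(w)\ge w\cdot E[\varepsilon\mathbf 1_A]-\ell(A),\quad\text{with equality if }A=H_w.\tag{5}$$
Thus $z=E[\varepsilon\mathbf 1_{H_w}]$ is a subgradient of $\Psi$ at $w$. For a unit vector $e$ and fixed $\zeta>0$, (4) gives
$$\zeta|w|\,z\cdot e\le\Psi(w+\zeta|w|e)-\Psi(w)=\varphi\zeta|w|\,w\cdot e+\tfrac12\varphi\zeta^2|w|^2+o(|w|^2).$$
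So $|z-\varphi w|\le(\varphi\zeta/2+o(1))|w|$. Since $\zeta$ is arbitrary, the first claim follows. The second follows from equality in (5). For the third, apply (5) with $w$ of length $x/\varphi$ in the direction of $E[\varepsilon\mathbf 1_A]$. ∎

**Proof of Proposition 3.**

*Step 1: preliminaries.* The schedule equal to $u$ on $\{\theta\le0\}$ has $J=uE\theta^-+\varphi/(2u)$. Minimizing over $u$ gives the upper bound on $\gamma$.

Suppose $J(S_n)\to0$. Then $P(\theta\le0,S_n>u)\to0$ for each $u>0$, so $E[\rho\mid S_n>u]\to\varphi/p$. By Fatou's lemma the integral in $J(S_n)$ diverges, a contradiction. Hence $\gamma>0$.

For $\zeta\in(0,1)$ and any random variable $S\ge0$, let $S^\zeta$ be the schedule equal to $\min\{\max\{S,\zeta\},1/\zeta\}$ on $\{\theta\le0\}$. Then $E[\rho\mid S^\zeta>u]$ is zero for $u<\zeta$ and equals $\varphi/p$ for $u\ge1/\zeta$. Therefore
$$J(S^\zeta)\le E[\theta^-\min\{S,1/\zeta\}]+\frac{p^2}{2\varphi}\int_\zeta^{1/\zeta}\frac{E[\rho\mid S>u\text{ or }\theta>0]^2}{u^2}\,du+\zeta\Big(E\theta^-+\frac\varphi2\Big).\tag{6}$$

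*Step 2: the lower bound.* It suffices to consider rules $G$ satisfying (Pre) with $L(G)=O(\sqrt T)$ along a sequence of horizons. Fix $\zeta$ and let $T'=\lfloor(1-\zeta)T\rfloor$. Since $\zeta T\,E[\theta^+\mathbf 1\{G\le T'\}]\le L(G)$,
$$P(\theta>0,\ G\le T')\to0.\tag{7}$$
Hence $P(G>T')\ge p-o(1)$, and
$$Q_T=\int_\zeta^{1/\zeta}r_{\lfloor u\sqrt T\rfloor}^2\,u^{-2}\,du$$
is bounded. By (7) and the integrability of $\rho$, the integral in (6) for $S=G/\sqrt T$ equals $Q_T+o(1)$.

The periods $t<\sqrt T/\zeta$ contribute at least $\sqrt T\,E[\theta^-\min\{S,1/\zeta\}]$ to the loss. For each of the $(1-\zeta+o(1))T$ periods with $\sqrt T/\zeta\le t\le T'$, Lemma 1 gives
$$|E[\varepsilon\mathbf 1\{G>t\}]|^2\ge P(G>T')^2\,Q_T/\sqrt T.$$
By Lemma 2, each such period contributes at least $(1-o(1))\,p^2Q_T/(2\varphi\sqrt T)$. Adding the two contributions and using (6),
$$L(G)/\sqrt T\ge(1-\zeta)\big[\gamma-\zeta(E\theta^-+\varphi/2)\big]-o(1).$$
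Letting $\zeta\to0$ gives $\liminf L_T^{\rm Pre}/\sqrt T\ge\gamma$.

*Step 3: reduction to simple schedules.* By (6), replacing a schedule $S$ with $S^\zeta$ raises $J$ by at most $\zeta(E\theta^-+\varphi/2)$. Among schedules with values in $[\zeta,1/\zeta]$ on $\{\theta\le0\}$, the functional $J$ is continuous under almost sure convergence. This follows from dominated convergence, because $P(S>u)\ge p$.

It therefore suffices to attain $J(S)$ for schedules with two properties:

* on $\{\theta\le0\}$, $S$ takes values in a finite grid $0<u_1<\dots<u_k$;
* $S=u_k$ on $\{-2d<\theta\le0\}$, for some $d>0$ with $f_\theta>0$ on $[-2d,0]$.

Absorb any randomization in $S$ into $U$. Let $B_j=\{S>u_j\}$, $\bar r_j=E[\rho\mid B_j]$ and $n_j=\lceil u_j\sqrt T\rceil$, with $u_0=0$. Then $\bar r_0=0$ and $\bar r_k=\varphi/p$.

We construct events $\Omega=A_0\supseteq A_1\supseteq\dots\supseteq A_k$, where $A_j$ depends only on $U$, lotteries and $\bar X_{n_1},\dots,\bar X_{n_j}$. The rule adopts at the first $n_j$ for which $A_j$ fails, and never adopts on $A_k$. Define the observable vectors
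$$W^j=T^{1/4}(\bar X_{n_i}-\bar X_{n_j})_{1\le i<j}=T^{1/4}\big((\iota_{n_i}-\iota_{n_j})\cdot\varepsilon\big)_{1\le i<j}.$$
By symmetry, $E[\varepsilon\mid A_j]$ is constant on each block of periods $[n_{i-1},n_i)$. So by Lemma 1, (Pre) holds if
$$E[(W^j-\mu_j)\mathbf 1_{A_j}]=0\quad\text{for all }j,\qquad\text{where }\mu_j=E[W^j\mid A_{j-1}].\tag{8}$$
This condition is void for $j=1$. For $i,l<j$, note that
$$\sqrt T\,(\iota_{n_i}-\iota_{n_j})\cdot(\iota_{n_l}-\iota_{n_j})\to\Sigma^j_{il}\equiv\frac1{u_{\max\{i,l\}}}-\frac1{u_j}.$$
The matrix $\Sigma^j$ is positive definite, being the covariance matrix of a Brownian motion at distinct positive times.

*Step 4: the dates $j<k$.* We construct $A_j$ inductively so that (8) holds,
$$P(A_j\triangle B_j)\to0,\qquad\text{and}\qquad A_j\supseteq A_{j-1}\cap\{\bar X_{n_j}>-d\}.\tag{9}$$
Start from
$$\tilde A=A_{j-1}\cap\big(\{P(B_j\mid U,\bar X_{n_j})>1/2\}\cup\{\bar X_{n_j}>-d\}\big),\qquad N=\tilde A\cap\{\bar X_{n_j}\le-d\}.$$
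Then $P(\tilde A\triangle B_j)\to0$ and $P(N\triangle N^*)\to0$, where $N^*=B_j\cap\{\theta<-d\}$ has positive probability. For $j=1$, take $A_1=\tilde A$.

For $j\ge2$, the vector $W^j$ is bounded in $L^2$ and has mean zero given $(\alpha,U)$. Hence $\mu_j\to0$, and the imbalance $z=E[(W^j-\mu_j)\mathbf 1_{\tilde A}]$ tends to zero. To remove it, consider the convex set
$$\mathcal K=\big\{E[(W^j-\mu_j)\,q(W^j)\mathbf 1_N]:0\le q\le1\big\}.$$
Uniformly over unit vectors $e$, its support function is
$$E[(e\cdot(W^j-\mu_j))^+\mathbf 1_N]=\tfrac12E[\,|e\cdot W^j|\,\mathbf 1_{N^*}]+o(1).$$
Apply $E|Z|\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}$ to $Z=e\cdot W^j$, conditionally on $(\alpha,U)$. Since $\Sigma^j$ is positive definite, the support function exceeds a fixed number $2\chi>0$ for large $T$. By separation, $\mathcal K$ contains the ball of radius $\chi$ about zero.

If $z=0$, take $A_j=\tilde A$. Otherwise choose $q$ corresponding to the point $\chi z/|z|$. Obtain $A_j$ from $\tilde A$ by removing each unit in $N$ with probability $q(W^j)|z|/\chi$. This probability tends to zero uniformly, and (8) and (9) hold.

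*Step 5: the last date.* For $\omega\in\mathbb R^{k-1}$, let
$$w(\omega)=\iota_{n_k}+\sum_{j<k}\omega_j(\iota_{n_j}-\iota_{n_k}).$$
The entries of $w=w(\omega)$ sum to one, so $H_w=\{w\cdot X>0\}$ is observable at $n_k$. By (9), the event $H_w\setminus A_{k-1}$ requires $(w-\iota_{n_j})\cdot\varepsilon>d$ for some $j<k$. For fixed $\omega$ this has probability $O(e^{-\sqrt T/K})$. By Cauchy–Schwarz, we may therefore replace $H_w\cap A_{k-1}$ with $H_w$ in the limits below.

Lemma 1, applied to the rule that uses only the first $k-1$ dates, gives
$$E[\varepsilon\mid A_{k-1}]=\sum_{j<k}(\bar r_j-\bar r_{j-1}+o(1))\,\iota_{n_j}.$$
Combine this with Lemma 2, $P(H_w)\to p$, and $(\iota_{n_i}-\iota_{n_k})\cdot\iota_{n_k}=0$. We obtain
$$T^{1/4}E\big[(W^k-\mu_k)\mathbf 1_{H_{w(\omega)}\cap A_{k-1}}\big]\to\varphi\,\Sigma^k(\omega-\omega^*),\qquad\omega_j^*=\frac p\varphi(\bar r_j-\bar r_{j-1}).\tag{10}$$

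Fix a simplex in $\mathbb R^{k-1}$ with $\omega^*$ in its interior. Since $\Sigma^k$ is invertible, for large $T$ zero is a convex combination of the left sides of (10) at the vertices. Draw a vertex $\omega$ by lottery with these weights, and set $A_k=A_{k-1}\cap H_{w(\omega)}$. Then (8) holds for $j=k$, so the rule satisfies (Pre) exactly. If $k=1$, simply use $w=\iota_{n_1}$.

*Step 6: the loss.* By (9), the loss in the periods before $n_k$, divided by $\sqrt T$, converges to
$$\sum_{j=0}^{k-1}(u_{j+1}-u_j)E[\theta^-\mathbf 1_{B_j}]=E[\theta^-S].$$
The remaining loss is at most $T\ell(A_k)$. By Lemma 2, this is at most $T(\varphi/2+o(1))$ times the largest value of $|w(\omega)|^2$ over the vertices.

Now $w(\omega^*)=(p/\varphi)\sum_{j=1}^k(\bar r_j-\bar r_{j-1})\iota_{n_j}$. The calculation in Lemma 1 gives
$$\sqrt T\,|w(\omega^*)|^2\to\frac{p^2}{\varphi^2}\sum_{j=1}^k\frac{\bar r_j^2-\bar r_{j-1}^2}{u_j}=\frac{p^2}{\varphi^2}\int_0^\infty\frac{E[\rho\mid S>u]^2}{u^2}\,du.$$
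The limit of $\sqrt T|w(\omega)|^2$ is continuous in $\omega$, and the simplex can be arbitrarily small. Hence $\limsup L_T^{\rm Pre}/\sqrt T\le J(S)$. ∎

**Proof of the claims in Example 3.** Here $\rho=2\theta$, $\varphi=1/4$, $p=1/2$ and $E\theta^\pm=1/8$. Beliefs are conjugate, so $\kappa=\kappa_0=1/8$. Also $\sqrt{2\varphi E\theta^-}=1/4$.

Fix a schedule and $u>0$. Define $a\in[0,1/2]$ by
$$E[\theta^-\mathbf 1\{S>u\}]=\tfrac12(\tfrac12-a)^2.$$
Then $E[\rho\mathbf 1\{S>u\}]=a(1-a)$. Among events $A$ with this value of $E[\theta^-\mathbf 1_A]$, the event $\{\alpha>a\}$ has the largest probability, since it collects the smallest values of $\theta^-$. So $P(S>u)\le1-a$, and $E[\rho\mid S>u]\ge a$. Consequently
$$J(S)\ge\int_0^\infty\min_a\frac12\Big[\Big(\frac12-a\Big)^2+\frac{a^2}{u^2}\Big]du=\int_0^\infty\frac{du}{8(1+u^2)}=\frac\pi{16}.$$
Equality holds when $\{S>u\}=\{\alpha>u^2/(2+2u^2)\}$ for all $u$, which is the stated schedule. ∎

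Propositions 4 and 5 share a construction, a variant of the usual confidence-bound rule.

**Lemma 3.** *Fix $b\ge0$ and $\Lambda>0$. Given $1\le n_0<T$, let $n_j=2^jn_0$, $j=0,\dots,k$, be all dates of this form below $T$. Put*
$$e_j=\Lambda\sqrt{(\log T)/n_j},\qquad b_j=b2^{-j}+6e_j.$$
*Let $\hat\theta_j$ be determined by $\mathcal I_{n_j}$, and suppose $\Omega_0=\{|\hat\theta_j-\theta|\le e_j\text{ for all }j\}$ has probability at least $1-T^{-10}$. Let $G$ be the first $n_j$ at which $C_j=\{\hat\theta_j>-b_j\}$ fails, or $T$ if there is none. Then $\{G>n_j\}$ coincides with $C_j$ on $\Omega_0$, and $L(G)\le K(n_0+\log^2T)$.*

*Proof.* For $j\ge1$,
$$b_{j-1}-b_j-e_{j-1}-e_j=b2^{-j}+(5\sqrt2-7)e_j\ge b2^{-j}.\tag{11}$$
So $C_j$ implies $C_{j-1}$ on $\Omega_0$, which is the first claim.

On $\Omega_0$, units with $\theta>0$ never adopt, and $G>n_j$ implies $\theta>-b_j-e_j$. Since $G\le n_0+\sum_jn_j\mathbf 1\{G>n_j\}$,
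$$L(G)\le n_0E\theta^-+\tfrac12\sup f_\theta\sum_jn_j(b2^{-j}+7e_j)^2+T\,E[|\theta|\mathbf 1_{\Omega_0^c}].$$
The sum is at most $4b^2n_0+98\Lambda^2(k+1)\log T$, and $k\le\log_2T$. The last term is bounded by Cauchy–Schwarz. ∎

**Proof of Proposition 4.** Comparing period $s$ with period $T-1$ shows that the constraint implies $|E[\varepsilon_s\mid G]|\le\eta$. By (1) and (2), $\ell(\{G>t\})\ge(\kappa-\lambda^*\eta t)^+$. The sum over $t$ is at least $\int_0^T(\kappa-\lambda^*\eta t)^+dt$, which gives the lower bound.

For the upper bound, never adopting satisfies (PT) and loses $TE\theta^-$. So it suffices to attain $O(1/\eta+\log^2T)$ for large $T$.

Use Lemma 3 with $\hat\theta_j=\bar X_{n_j}$, with $\Lambda$ large enough for the condition on $\Omega_0$, and with $n_0\ge\log^2T$. Choose $b>0$ such that $f_\theta\ge f_\theta(0)/2$ on $[-3b,0]$. For large $T$ we have $7e_0\le b$. Then, on $\Omega_0$:

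* $G=n_0$ if $\theta\in[-3b,-2b]$;
* $G=n_j$, for $j\ge1$, if $\theta\in(-b_{j-1}+e_{j-1},-b_j-e_j]$, a subinterval of $[-2b,0]$ of length at least $b2^{-j}$ by (11);
* $G=T$ if $\theta>0$.

Hence $P(G=n_j)\ge2^{-j}/K$ and $P(G=T)\ge p/2$.

By symmetry and (1), $|E[\varepsilon_s\mathbf 1_{C_j}]|\le E|\rho|/n_j$ for every $s$. On $\Omega_0$ we have $\mathbf 1\{G=n_j\}=\mathbf 1_{C_{j-1}}-\mathbf 1_{C_j}$, with $C_{-1}=\Omega$, and $\mathbf 1\{G=T\}=\mathbf 1_{C_k}$. The complement of $\Omega_0$ contributes $O(T^{-5})$ to the corresponding moments of $\varepsilon_s$. It follows that $|E[\varepsilon_s\mid G]|\le K_1/n_0$ for a constant $K_1$ that does not depend on $n_0$.

Take $n_0=\lceil\max\{2K_1/\eta,\log^2T\}\rceil$. If $n_0<T$, the rule satisfies the constraint and Lemma 3 bounds its loss. Otherwise, never adopting loses at most $n_0E\theta^-$. ∎

**Proof of Proposition 5.** Observation 1, inequality (2) and Lemma 3 do not use the form of the error distribution.

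*Part 1.* We use the theorem of Kagan, Linnik and Rao (1965): if three i.i.d. variables have mean zero, and their average has conditional mean zero given their deviations from that average, then they are normal.

For our errors this conditional mean is therefore not almost surely zero. By exchangeability it has a version symmetric in the three errors. Taking its sign, centering and rescaling gives a bounded, symmetric, translation-invariant function $h$ with
$$Eh(\varepsilon_0,\varepsilon_1,\varepsilon_2)=0,\qquad E[\varepsilon_sh(\varepsilon_0,\varepsilon_1,\varepsilon_2)]=\sigma^2\quad(s=0,1,2).$$
Let $h_i$ be its value on the $i$th block of three consecutive periods. By translation invariance, $h_i$ can be computed from $X$.

Use Lemma 3 with $b=0$, $n_0=3\lceil\log^2T\rceil$ and
$$\hat\theta_j=\bar X_{n_j}-\frac{\beta_j}{n_j}\sum_{i\le n_j/3}h_i,\qquad\beta_j\in[0,2].$$
Since $\max_je_j\to0$ for any fixed $\Lambda$, Bernstein's inequality provides a $\Lambda$ for which the condition on $\Omega_0$ holds for large $T$, whatever the $\beta_j$.

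We choose the $\beta_j$ as follows. Write $\bar\varepsilon=\iota_{n_j}\cdot\varepsilon$ and $\xi=\hat\theta_j-\theta$. Both are independent of $\theta$, so
$$n_jE[\bar\varepsilon\mathbf 1_{C_j}]=E\Big[n_j\bar\varepsilon\xi\int_0^1f_\theta(-b_j-x\xi)\,dx\Big].$$
The variable $n_j\bar\varepsilon\xi$ is bounded in $L^2$ and has mean $\sigma^2(1-\beta_j)$. The integral is bounded and converges in probability to $f_\theta(0)$, uniformly in $j$. So for large $T$ the left side is positive at $\beta_j=0$ and negative at $\beta_j=2$. It is continuous in $\beta_j$ because $\theta$ has a density. Choose $\beta_j$ to make it zero. By symmetry within and across blocks, $E[\varepsilon_s\mathbf 1_{C_j}]=0$ for all $s$.

Lemma 3 and Cauchy–Schwarz now give $|E[\varepsilon_s\mathbf 1\{G>n_j\}]|\le\sigma T^{-5}$. This moment vanishes for $s\ge n_j$. Otherwise it depends on $s$ only through its block $i$, and we call it $z_{ji}$.

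To cancel these remainders, define for each such pair $(j,i)$ an auxiliary rule. With $n_{k+1}=T$, let $G_{ji}=n_{j+1}$ with probability
$$\frac12\Big(1-\operatorname{sgn}(z_{ji})\frac{h_i}{\sup|h|}\Big),$$
and $G_{ji}=n_j$ otherwise. Put $\chi=\sigma^2/(2\sup|h|)$. Then $E[\varepsilon_s\mathbf 1\{G_{ji}>n_l\}]$ equals $-\chi\operatorname{sgn}(z_{ji})$ if $l=j$ and $s$ is in block $i$. In all other cases it is zero.

At the outset, choose among $G$ and the $G_{ji}$ with probabilities proportional to $1$ and $|z_{ji}|/\chi$. The resulting rule $\tilde G$ has $E[\varepsilon_s\mathbf 1\{\tilde G>t\}]=0$ for all $s$ and $t$, so it satisfies (PT). There are at most $T^2$ auxiliary rules, with total probability $O(T^{-3})$. Hence $L(\tilde G)\le L(G)+O(T^{-2})=O(\log^2T)$.

*Part 2.* Let $\psi$ be minus the logarithmic derivative of the error density. Then $E\psi(\varepsilon_0)=0$, $E[\varepsilon_0\psi(\varepsilon_0)]=1$ and $E\psi(\varepsilon_0)^2=I$. For $q=\mathbf 1\{G>t\}$, the proof of Observation 2 now gives $E[q\rho]=\sigma^2E[q\sum_{s<t}\psi(\varepsilon_s)]$. Under (PT), $E[q\varepsilon_s]=0$, so
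$$E[q\rho]=\mathrm{Cov}\Big(q,\sum_{s<t}\big(\sigma^2\psi(\varepsilon_s)-\varepsilon_s\big)\Big)\le\frac\sigma2\sqrt{t(\sigma^2I-1)}.$$
The claim follows from (2). ∎
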